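# Posterior behavior of the number of distinct values when a geometric stick-breaking mixture is fitted to a finite mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the geometric stick-breaking process, the prior on the success probability can be tuned to prescribe how the expected number of distinct values grows. We ask what remains of this tuning a posteriori, when the process drives a normal location mixture and the data come from a mixture with $k$ components. For $k\ge2$ nothing remains at first order. The posterior selects the largest success probability $p_*$ whose frequencies can be grouped into the true mixing weights, and the number of distinct values is asymptotic to $\log n/|\log(1-p_*)|$. The constant is determined by a family of Sierpiński gaskets, and for $k=3$ it is already a discontinuous function of the weights. For $k=1$ the prior is never forgotten: the number of distinct values stays bounded and concentrates on two explicit consecutive integers, which are 4 and 5 for the uniform prior on the line. We also obtain the asymptotics of the marginal likelihood and treat the negative binomial extension, whose scale parameter affects the leading term a posteriori.

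## 1 Introduction

Consider a discrete random probability measure $G=\sum_{j\ge1}w_j\delta_{x_j}$ on $\mathbb R^d$, whose locations $x_j$ are independent and identically distributed (iid) from a nonatomic law $P_0$ and independent of the frequencies $w=(w_j)_{j\ge1}$. In the associated normal location mixture,

$$
Y_i\mid z,x\overset{\text{ind}}{\sim}N(x_{z_i},I_d),\qquad z_1,z_2,\ldots\mid w\overset{\text{iid}}{\sim}w. \tag{1}
$$

The number $K_n$ of distinct values among $x_{z_1},\ldots,x_{z_n}$ is the number of clusters in the sample. Its prior growth depends on the decay of the small frequencies (Karlin, 1967; Gnedin et al., 2007) and is commonly used to choose the law of $w$.

The geometric stick-breaking process of Fuentes-García et al. (2010) has

$$
w_j(p)=p(1-p)^{j-1},\qquad j=1,2,\ldots, \tag{2}
$$

where $p$ has a prior density $\pi$. De Blasi et al. (2022) proved that $\pi(p)=(-\log p)^m/m!$ gives $\mathrm E(K_n)\sim(\log n)^{m+2}/(m+2)!$, so that $m$ can be chosen to match a desired rate. They also studied the negative binomial extension of De Blasi et al. (2020), and showed that raising its scale parameter from 2 to 3 increases $\mathrm E(K_n)$, but only in the second order term. These results concern the prior. The posterior of $K_n$ in geometric mixtures has been explored numerically, recently by Mena et al. (2025) and Gil-Leyva et al. (2026), but we know of no asymptotic description for data from a finite mixture.

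More is known for other priors. Miller and Harrison (2014) proved that $K_n$ is inconsistent for the true number of components under Dirichlet and Pitman–Yor processes, and Alamichel et al. (2024) extended this to Gibbs-type priors. Ascolani et al. (2023) gave conditions under which a prior on the Dirichlet concentration parameter restores consistency. The closest work to ours is Ascolani (2026). For a Dirichlet process with compactly supported base measure, he shows that each true component is matched by one atom. He also shows that $K_n$ lies between two multiples of $\log n$ a posteriori, provided the concentration parameter is large enough.

A Dirichlet process can give $k$ atoms the true weights and make all others negligible, much as an overfitted finite mixture does (Rousseau and Mengersen, 2011). The frequencies (2) have a single degree of freedom and cannot do so. To reproduce true weights $a=(a_1,\ldots,a_k)$ with $k\ge2$, the whole geometric sequence must be divided into $k$ groups with sums $a_1,\ldots,a_k$. Every $p\le1/k$ permits such a division, so the true density does not identify $p$. Which value does the posterior choose, and how many clusters does it report?

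Theorem 2 shows that it chooses the largest feasible value $p_*(a)$, and that $K_n/\log n\to1/|\log(1-p_*(a))|$. The limit does not depend on $\pi$, on $P_0$, on the dimension or on the true locations. The reason is that each atom of frequency above roughly $n^{-1/2}$ must lie close to a true location, which costs a power of $n$ in prior probability. The total cost is of order $\exp\{-c(p)(\log n)^2\}$, where $c(p)$ decreases in $p$. For a class of weights that includes all two-component mixtures, we determine $K_n$ up to a tight remainder. Proposition 1 describes the function $p_*$. For example, the weights $(0.9,0.09,0.01)$ produce $\log_{10}n+O_P(1)$ clusters, while almost every vector of three weights produces at least $(1+o_P(1))\log_3n$, and the base 3 is optimal.

With one true component, $p$ tends to one at a polynomial rate, and Theorem 3 shows that $K_n$ concentrates on two consecutive integers, both larger than one. For the priors above they are close to $4\sqrt{(m+1)/d}$. The parameter that sets the prior growth rate thus sets the limiting number of spurious clusters.

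All results are for the kernel in (1), with known covariance. The base measure need not have compact support.

*Layout of the paper.* Section 2 reduces posterior statements to prior computations, for arbitrary frequencies. Section 3 contains the results on the geometric process, and Section 4 those on its negative binomial extension. The Appendix proves Theorem 1, Lemma 1 and the last part of Proposition 1.

*Notation.* The prior is $\Pi$ and the posterior given $Y_1,\ldots,Y_n$ is $\Pi_n$. The symbols $\mathrm P_*$ and $\mathrm E_*$ refer to the true law of the data. Convergence in probability, $O_P$ and $o_P$ refer to drawing the data from $\mathrm P_*$ and then $(w,x,z)$ from $\Pi_n$. Thus events $E_n$ hold with high probability (w.h.p.) exactly when $\Pi_n(E_n)\to1$ in $\mathrm P_*$-probability. Positive constants $c,C$ do not depend on $n$ and may change between lines, and $u\asymp v$ means $cv\le u\le Cv$. We put

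$$
L=\log n,\qquad q=1-p,\qquad \kappa(p)=1/|\log(1-p)|.
$$

## 2 Posterior occupancy and prior concentration

Let $\phi_x$ be the $N(x,I_d)$ density and $f_G=\int\phi_x\,G(\mathrm dx)$. The data are iid from $f_*=f_{G_*}$, where

$$
G_*=\sum_{i=1}^ka_i\delta_{\theta_i},
$$

the $a_i$ are positive and the $\theta_i$ are distinct. Throughout, $P_0$ has a finite second moment and a bounded density $g$ that is continuous and positive at each $\theta_i$. We write

$$
\Lambda_n(G)=\prod_{i=1}^n\frac{f_G(Y_i)}{f_*(Y_i)},\qquad Z_n=\int\Lambda_n(G)\,\mathrm d\Pi,
$$

so that $Z_n$ is the marginal likelihood divided by the true likelihood.

Fix $\rho\in(0,1]$ so small that the balls $B_i=\{x:|x-\theta_i|\le\rho\}$ are disjoint and $g$ is bounded away from zero on their union $B$. Let $\psi(x)=\min\{\rho^2,\min_i|x-\theta_i|^2\}$ and

$$
\begin{aligned}
D(G)&=\int\psi\,\mathrm dG+\sum_{i=1}^k|G(B_i)-a_i|+\sum_{i=1}^k\Big|\int_{B_i}(x-\theta_i)\,G(\mathrm dx)\Big|,\\
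D^+(G)&=D(G)+\int_{B^c}e^{2|x|^2}G(\mathrm dx).
\end{aligned}
$$

Discrepancies of the form $D$ come from Gassiat and van Handel (2014) and are also used by Ascolani (2026).

Call box $j$ occupied if $z_i=j$ for some $i\le n$. Let $o_j$ be the conditional odds that it is occupied, given the data, $w$ and $(x_l)_{l\ne j}$. For an integer $J$ and $\eta>0$, define the event

$$
\mathcal G_n=\{\text{for each }i\le k\text{ there is }j\le J\text{ with }w_j\ge\eta\text{ and }|x_j-\theta_i|\le1/L\}.
$$

**Theorem 1.** *Let the frequencies be positive, with an arbitrary prior law.*

*(i) There is $c_0>0$ such that, for any events $E_n$ determined by $(w,x)$,*

$$
Z_n\Pi_n(E_n)=O_P\Big(\int_{E_n}e^{-c_0nD(G)^2}\mathrm d\Pi\Big).
$$

*(ii) If $\delta_n\to0$ and $D^+(G)\le\delta_n$ on events $U_n$ determined by $(w,x)$, then*

$$
\log Z_n\ge\log\Pi(U_n)-O_P(1+n\delta_n^2).
$$

*(iii) For fixed $J,\eta,M$ there are functions of the data $\Gamma_n=O_P(1)$ such that $o_j\ge nw_j/\Gamma_n$ for all $j$, and $o_j\le\Gamma_nnw_j$ on $\mathcal G_n$ for all $j>J$ with $nw_j\le M$.*

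Parts (i) and (ii) follow the testing and prior mass method of Ghosal et al. (2000). Part (iii) says that, given the frequencies, boxes still change from occupied to empty at $w_j\approx1/n$, as they do a priori. Its lower bound amounts to creating a singleton cluster, an idea used by Miller and Harrison (2014).

We shall use (iii) as follows. Let $E$ be an event determined by $w$, and let $N=N(w)\ge J$ be an integer such that, on $E$, $nw_j\le M$ for all $j>N$. The conditional probabilities that box $j$ is empty or occupied are at most $1/o_j$ and $o_j$ respectively. Also, $\mathcal G_n$ does not involve $x_j$ for $j>J$. Summing over the boxes gives

$$
\int_{E\cap\mathcal G_n}|K_n-N|\,\mathrm d\Pi_n\le\Gamma_n\sup_E\Big(\sum_{j\le N}\frac1{nw_j}+\sum_{j>N}nw_j\Big). \tag{3}
$$

## 3 Geometric stick-breaking process

Let the frequencies be given by (2), with $\pi$ continuous and positive on $(0,1)$. The counting function $\overrightarrow\nu(t,p)=\#\{j:w_j(p)\ge t\}$ satisfies

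$$
\overrightarrow\nu(t,p)=\kappa(p)\log(1/t)+O(1), \tag{4}
$$

uniformly for $0<t\le1$ and $p$ in compact subsets of $(0,1)$. Besides (4), the posterior analysis uses only the following evident properties.

- **(W1)** $w_j(p)$ decreases in $j$, the distribution $(w_j(p))_{j\ge1}$ decreases stochastically in $p$, and $w_1'(p)>0$.
- **(W2)** For each $p_0>0$ there are $C$ and $\bar q<1$ such that $w_{j+i}(p)\le C\bar q^{\,i}w_j(p)$ and $\sum_j|w_j'(p)|\le C$ whenever $p\ge p_0$.
- **(W3)** For each $j$, $w_j(p)/q^{j-1}$ extends to a positive continuous function on $(0,1]$.

The next lemma quantifies the prior cost of placing the atoms near the true locations.

**Lemma 1.** *Let $\lambda=\sqrt{nL}$ and $H_n(p)=\sum_j\log(1+\lambda w_j(p))$.*

*(i) $H_n$ is nonincreasing and, uniformly on compact subsets of $(0,1)$,*

$$
H_n(p)=\frac{\kappa(p)}8\big(L^2+2L\log L\big)+O(L). \tag{5}
$$

*(ii) There is $c_1>0$ with $\int e^{-v\psi}\mathrm dP_0\le(1+c_1v)^{-d/2}$ for all $v\ge0$. For each $c>0$ there is $C$ such that, for all $p$,*

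$$
\mathrm E\big(e^{-cnD(G)^2}\mid p\big)\le\exp\{CL-\tfrac d2H_n(p)\}. \tag{6}
$$

*(iii) For every $\bar q<1$, $\sum_i\bar q^{\,i}e^{2|x_i|^2}<\infty$ almost surely under the prior. For each $p_0>0$ there is $C$ such that, for all $N$ and $p\ge p_0$,*

$$
\Pi\Big(\sum_{j>N}w_je^{2|x_j|^2}\le Cw_{N+1}\,\Big|\,p\Big)\ge\frac12.
$$

Suppose first that $k\ge2$. A grouping of the frequencies is a sequence $\sigma\in\{1,\ldots,k\}^{\mathbb N}$. With $e_1,\ldots,e_k$ the standard basis of $\mathbb R^k$, set

$$
A(p,\sigma)=\sum_{j\ge1}w_j(p)e_{\sigma_j},\qquad \mathcal S_p=\{A(p,\sigma):\sigma\in\{1,\ldots,k\}^{\mathbb N}\}.
$$

By (W2), $A$ is jointly continuous. It is also Lipschitz in $p$ on each interval $[p_0,1]$, uniformly in $\sigma$. The set $\mathcal S_p$ is the attractor of the maps $u\mapsto pe_i+qu$, that is, the Sierpiński gasket with contraction ratio $q$; see Broomhead et al. (2004). Define

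$$
p_*=p_*(a)=\max\{p\in(0,1]:a\in\mathcal S_p\},\qquad\kappa_*=\kappa(p_*), \tag{7}
$$

and let $a_{\max}=\max_ia_i$.

**Proposition 1.** *Let $k\ge2$ and let $a$ range over the positive probability vectors.*

*(i) The maximum in (7) exists and $1/k\le p_*\le a_{\max}$. If $a_{\max}\le1/(k-1)$, and in particular if $k=2$, then $p_*=a_{\max}$.*

*(ii) For $0<t<1$, the set $\{a:p_*(a)\ge t\}$ has Hausdorff dimension at most $1+\kappa(t)\log k$. Hence $\kappa_*\ge(k-2)/\log k$ for almost every $a$.*

*(iii) For $k=3$ the last bound is optimal: $\{a:p_*(a)\ge t\}$ has nonempty interior in the simplex for every $t<2/3$.*

*Proof.* For $p\le1/k$ the set $\mathcal S_p$ is the whole simplex, by the familiar greedy argument. Regard $a_1,\ldots,a_k$ as capacities, and assign $w_1,w_2,\ldots$ in turn to a group with the largest unused capacity. Before step $j$ that capacity is at least $k^{-1}\sum_{l\ge j}w_l=w_j/(kp)\ge w_j$. No capacity is ever exceeded, and since the totals agree, all are filled.

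The maximum therefore exists by compactness and is at least $1/k$. Every point of $\mathcal S_p$ has a coordinate at least $w_1=p$, so $p_*\le a_{\max}$. If $p=a_{\max}\le1/(k-1)$, fill the largest capacity with $w_1$ and apply the greedy argument to the other $k-1$. This proves (i).

For (ii), specify the first $\ell$ labels of $\sigma$, and specify $p\in[t,1]$ to within $(1-t)^\ell$. This covers $\bigcup_{p\ge t}\mathcal S_p$ by $O(k^\ell(1-t)^{-\ell})$ sets of diameter $O((1-t)^\ell)$, which gives the dimension bound. The bound is smaller than $k-1$ when $\kappa(t)<(k-2)/\log k$. Part (iii) is proved in the Appendix. ∎

**Theorem 2.** *Let $k\ge2$. Then, in probability,*

$$
p\to p_*,\qquad\frac{K_n}{\log n}\to\kappa_*,\qquad\frac{\log Z_n}{(\log n)^2}\to-\frac{d\kappa_*}{16}.
$$

*If $p_*=a_{\max}$, then moreover*

$$
\begin{aligned}
p&=p_*+O_P(1/\log n),\\
K_n&=\kappa_*\log n+O_P(1),\\
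\log Z_n&=-\frac{d\kappa_*}{16}\big\{(\log n)^2+2\log n\log\log n\big\}+O_P(\log n).
\end{aligned}
$$

*Proof.* We first bound $Z_n$ from below. Choose $\sigma$ with $A(p_*,\sigma)=a$, and let $j_i$ be the first index with label $i$. For $|p-p_*|\le1/\lambda$, put $N=\overrightarrow\nu(1/\lambda,p)$. Then $N\asymp L$, so $N$ eventually exceeds every $j_i$. Let $U_n$ be the event that $|p-p_*|\le1/\lambda$ and

$$
\begin{aligned}
&|x_j-\theta_{\sigma_j}|\le\rho(\lambda w_j)^{-1/2}&&\text{for }j\le N,\ j\notin\{j_1,\ldots,j_k\},\\
&\Big|\sum_{j\le N:\,\sigma_j=i}w_j(x_j-\theta_i)\Big|\le1/\lambda&&\text{for }i\le k,\\
&\sum_{j>N}w_je^{2|x_j|^2}\le C/\lambda.
\end{aligned}
$$

The sum $\sum_j\sqrt{w_j}$ is bounded. Hence, given locations satisfying the first line, the second line asks that $x_{j_i}$ belong to a ball of radius at least $1/\lambda$, all of whose points are within $O(\lambda^{-1/2})$ of $\theta_i$. The third line involves different locations, and has probability at least $1/2$ by Lemma 1(iii). Since $g$ is bounded below on $B$,

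$$
\Pi(U_n\mid p)\ge c^N\lambda^{-kd}\prod_{j\le N}(\lambda w_j)^{-d/2}\ge\exp\{-CL-\tfrac d2H_n(p)\}.
$$

By (5), $H_n(p)=H_n(p_*)+O(L)$ for these $p$, and integration over $p$ costs a further factor of order $1/\lambda$.

On $U_n$ we have $\int\psi\,\mathrm dG\le CL/\lambda$. Every other term of $D^+(G)$ is $O(1/\lambda)$, where for the masses we use $|A(p,\sigma)-a|\le C/\lambda$. As $n(L/\lambda)^2=L$, Theorem 1(ii) gives

$$
\log Z_n\ge-\tfrac d2H_n(p_*)-O_P(L). \tag{8}
$$

Next we exclude large values of $p$. By (5) and (8), $Z_n\ge e^{-CL^2}$ w.h.p. Theorem 1(i) then shows that, for a large constant $C_1$,

$$
D(G)\le C_1L/\sqrt n\quad\text{w.h.p.} \tag{9}
$$

Label each atom in $B_i$ by $i$, and label the atoms outside $B$ arbitrarily. Since $G(B^c)\le D(G)/\rho^2$, we find $\operatorname{dist}(a,\mathcal S_p)\le CD(G)$. For a suitable $C_2$, therefore, $p\le\bar p_n$ w.h.p., where

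$$
\bar p_n=\max\{p\in[p_*,1]:\operatorname{dist}(a,\mathcal S_p)\le C_2L/\sqrt n\}.
$$

By compactness, every limit point $p$ of $(\bar p_n)$ satisfies $a\in\mathcal S_p$. Hence $\bar p_n\to p_*$. In addition $w_1(\bar p_n)\le a_{\max}+C_2L/\sqrt n$, so that

$$
\bar p_n-p_*=O(L/\sqrt n)\quad\text{if }w_1(p_*)=a_{\max}. \tag{10}
$$

To exclude small values, let $M_n\to\infty$ with $M_n=o(L)$, and put $t_n=p_*-M_n/L$. Since $\kappa'(p_*)<0$, (5) gives $H_n(t_n)-H_n(p_*)\ge cM_nL$ for large $n$. Theorem 1(i), the bounds (6) and (8), and the monotonicity of $H_n$ yield

$$
\Pi_n(p\le t_n)\le\exp\{O_P(L)-cM_nL\}\to0.
$$

As $M_n$ may diverge arbitrarily slowly,

$$
p_*-O_P(1/L)\le p\le\bar p_n\quad\text{w.h.p.} \tag{11}
$$

Together with (10), this proves the assertions about $p$.

The event $\{p\le\bar p_n\}$ has posterior probability tending to one. Applying Theorem 1(i) and (6) to it gives $\log Z_n\le-\frac d2H_n(\bar p_n)+O_P(L)$. With (5), (8) and (10), this proves the assertions about $Z_n$.

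Finally, let $E$ be the event that $p$ lies in a fixed compact neighborhood of $p_*$ in $(0,1)$. Choose $J$ and $\eta$ such that $\sum_{j>J}w_j<\frac12\min_ia_i$ and $w_J\ge\eta$ on $E$. If $E$ and (9) hold and $n$ is large, each $B_i$ contains some $x_j$ with $j\le J$, and this atom satisfies $\eta|x_j-\theta_i|^2\le D(G)$. Hence $\mathcal G_n$ holds w.h.p. Take $N=\overrightarrow\nu(1/n,p)$ and $M=1$ in (3). Both sums there are bounded by (W2), so

$$
K_n=\overrightarrow\nu(1/n,p)+O_P(1). \tag{12}
$$

The assertions about $K_n$ follow from (4) and (10)–(12). ∎

**Example 1.** With two components, $K_n=\log n/\log(1/\min(a_1,a_2))+O_P(1)$. With $k$ equal weights, $p_*=1/k$ and $K_n=\log n/\log\frac{k}{k-1}+O_P(1)$.

Now let $a=(\frac9{10},\frac u{10},\frac{1-u}{10})$ with $0<u<1$. Then $p_*=9/10$ exactly when $u$ is a subsum of $\sum_{j\ge1}9\cdot10^{-j}$, that is, when $u$ has a decimal expansion using only the digits 0 and 9. For $u$ in this Cantor set, $K_n=\log_{10}n+O_P(1)$. For every other $u$ the growth constant is strictly larger. By Proposition 1(ii), almost every vector of three weights has growth constant at least $1/\log3$, which is more than twice $1/\log10$. Thus $\kappa_*$ is discontinuous on the simplex at each of these uncountably many points.

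**Remark 1.** The posterior frequencies converge to $p_*(1-p_*)^{j-1}$. The atoms beyond the $k$ largest therefore keep a positive total mass, whereas under the Dirichlet process this mass vanishes (Ascolani, 2026). The marginal likelihoods differ accordingly. For the Dirichlet process $Z_n$ decays polynomially (Hairault et al., 2022; Ascolani, 2026), while here it decays faster than every power of $n$.

**Remark 2.** Equations (11) and (12) give $K_n\le\kappa_*\log n+O_P(1)$ for every $a$. When $p_*<a_{\max}$ we claim no rate in the opposite direction. Our bound there depends on how closely $a$ is approached by the gaskets $\mathcal S_p$ with $p>p_*$.

We turn to $k=1$. Every $p$ is now feasible, the posterior is driven to the boundary $p=1$, and the behavior of $\pi$ there matters. Assume that

$$
\pi(p)\sim c_\pi(1-p)^{b-1}\quad\text{as }p\to1, \tag{13}
$$

for some $b,c_\pi>0$. This covers all beta priors, and it covers $(-\log p)^m/m!$ with $b=m+1$. Define the positive integer $r$ and the exponent $\alpha$ by

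$$
r(r-1)<\frac{4b}d\le r(r+1),\qquad\alpha=\frac b{2r}+\frac{d(r+3)}8.
$$

**Theorem 3.** *Let $k=1$ and assume (13).*

*(i) If $4b/d<r(r+1)$, then*

$$
\log(1-p)=-\frac{\log n}{2r}+O_P(1),\qquad\log Z_n=-\alpha\log n+O_P(1),
$$

*and $\Pi_n(K_n\in\{2r,2r+1\})\to1$ in probability. The posterior probability of each of these two values is bounded away from zero in probability.*

*(ii) If $4b/d=r(r+1)$, then $\log Z_n=-\alpha\log n+\log\log n+O_P(1)$. The posterior law of $\tau=-2\log(1-p)/\log n$ converges in total variation to the uniform law on $(\frac1{r+1},\frac1r)$, and*

$$
\Pi_n(K_n=2r+1)\to\frac{r+1}{2r+1},\qquad\Pi_n(K_n=2r+2)\to\frac r{2r+1},
$$

*all in probability.*

*Proof.* By translation, take $\theta_1=0$. Put $\epsilon=n^{-1/2}$ and, for $j\ge0$,

$$
R_j(q)=\epsilon^d\prod_{i=1}^j(\epsilon/q^i)^{d/2},\qquad\beta_j=b-\frac{dj(j+1)}4.
$$

As a function of $q$, $q^bR_j(q)$ is proportional to $q^{\beta_j}$. The definition of $r$ gives $\beta_{r-1}>0\ge\beta_r>\beta_{r+1}$, with $\beta_r=0$ exactly in case (ii). For $q_-=\epsilon^{1/r}$ and $q_+=\epsilon^{1/(r+1)}$,

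$$
q_-^bR_{r-1}(q_-)=q_-^bR_r(q_-)=n^{-\alpha},\qquad R_r(q_+)=R_{r+1}(q_+). \tag{14}
$$

We begin with an upper bound. Fix $c>0$ and let $q\le1/2$. We have $e^{-cnD^2}\le Ce^{-D/\epsilon}$ and

$$
D(G)\ge\sum_lw_l\psi(x_l)+\Big|\sum_lw_lx_l\mathbf 1_B(x_l)\Big|.
$$

Integrate first in $x_1$, keeping the factor $\exp\{-\sum_{l\ge2}w_l\psi(x_l)/\epsilon\}$ aside. Since $g$ is bounded and $w_1$ is bounded below, the second term bounds the integral over $B$ by $C\epsilon^d$, uniformly in the other locations. The integral over $B^c$ is at most $e^{-w_1\rho^2/\epsilon}\le C\epsilon^d$. Now integrate $x_2,\ldots,x_{j+1}$, using Lemma 1(ii) and (W3). For each fixed $j$ this gives

$$
\mathrm E(e^{-cnD^2}\mid p)\le CR_j(q).
$$

Use $j=r-1$ below $q_-$, $j=r$ between $q_-$ and $q_+$, and $j=r+1$ above $q_+$. By (13) and (14), for every Borel set $F\subset(0,1/2]$,

$$
\int_{\{q\in F\}}e^{-cnD^2}\mathrm d\Pi\le Cn^{-\alpha}\int_F\chi(q)\frac{\mathrm dq}q, \tag{15}
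$$

where

$$
\chi(q)=\begin{cases}(q/q_-)^{\beta_{r-1}},&q\le q_-,\\(q/q_-)^{\beta_r},&q_-\le q\le q_+,\\(q_+/q_-)^{\beta_r}(q/q_+)^{\beta_{r+1}},&q\ge q_+.\end{cases}
$$

By Lemma 1, the region $q>1/2$ contributes less than any power of $n^{-1}$. Put $\ell_n=1$ in case (i) and $\ell_n=L$ in case (ii). The integral of $\chi(q)/q$ is of order $\ell_n$, both over $(0,1/2]$ and over $[q_-,q_+]$.

For a matching lower bound, let $U_n$ be the event that $q\in[q_-,q_+]$ and

$$
|x_{i+1}|\le\rho(\epsilon/q^i)^{1/2}\ \ (1\le i\le r),\qquad\Big|\sum_{j\le r+1}w_jx_j\Big|\le\epsilon,\qquad\sum_{j>r+1}w_je^{2|x_j|^2}\le C\epsilon.
$$

Here $q^{r+1}\le\epsilon\le q^r$. The first condition therefore keeps $x_2,\ldots,x_{r+1}$ in $B$, and the last has probability at least $1/2$ by Lemma 1(iii). The middle condition places $x_1$ in a ball of radius at least $\epsilon$, within $O(\sqrt\epsilon)$ of the origin. Thus $\Pi(U_n\mid p)\ge cR_r(q)$ on $[q_-,q_+]$, and $\Pi(U_n)\ge cn^{-\alpha}\ell_n$. On $U_n$ we have $D^+(G)\le C\epsilon$. Theorem 1(i)–(ii) and (15) give

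$$
\log Z_n=-\alpha L+\log\ell_n+O_P(1). \tag{16}
$$

On $\{D>M\epsilon\}$ we have $e^{-c_0nD^2}\le e^{-c_0M^2/2}e^{-c_0nD^2/2}$. Hence Theorem 1(i), (15) with $c=c_0/2$, and (16) show that

$$
D(G)=O_P(\epsilon). \tag{17}
$$

The same bounds show that $q\to0$ in probability. Since $w_1\psi(x_1)\le D(G)$, the event $\mathcal G_n$ with $J=1$ and $\eta=1/2$ holds w.h.p.

Consider case (i). As $\beta_r<0$, Theorem 1(i), (15) and (16) give $\log(q/q_-)=O_P(1)$. For fixed $M$, on $\{1/M\le q/q_-\le M\}$ we have

$$
\sum_{j\le2r}\frac1{nw_j}+\sum_{j\ge2r+2}nw_j=O(q_-),\qquad nw_{2r+1}\asymp1.
$$

The argument for (3), with box $2r+1$ left out, shows that w.h.p. the first $2r$ boxes are occupied and all boxes beyond $2r+1$ are empty. On the same event intersected with $\mathcal G_n$, Theorem 1(iii) gives $c/\Gamma_n\le o_{2r+1}\le C\Gamma_n$. Since $M$ is arbitrary, (i) follows.

Consider case (ii), and write $q=\epsilon^\tau$ and $I=(\frac1{r+1},\frac1r)$. Replace the locations by $u=(u_0,\ldots,u_r)$ and $\xi$, where

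$$
u_0=\epsilon^{-1}\sum_{j\le r+1}w_jx_j,\qquad u_i=(w_{i+1}/\epsilon)^{1/2}x_{i+1}\ \ (1\le i\le r),\qquad\xi=(x_j)_{j>r+1}.
$$

For a compact interval $I'\subset I$, let $\mathcal K=\{\tau\in I',\ \max_i|u_i|\le M\}$.

This event carries almost all the posterior mass. Indeed, for $F$ corresponding to $\tau\notin I'$, the right side of (15) is at most $Cn^{-\alpha}(1+L|I\setminus I'|)$. For $\tau\in I'$ we have $w_{r+1}/\epsilon\to\infty$ uniformly. Hence, for large $n$, $D(G)\le M\epsilon$ forces $x_1,\ldots,x_{r+1}\in B$, and then $|u_0|\le M$ and $|u_i|^2\le M$ for $i\ge1$. By Theorem 1(i), (16) and (17), $\limsup_n\mathrm E_*\Pi_n(\mathcal K^c)$ tends to zero as $I'\uparrow I$ and $M\to\infty$.

The prior density of $(\tau,u)$ is

$$
\pi(1-q)\,q\log(1/\epsilon)\,\Big(\frac\epsilon{w_1}\Big)^d\prod_{i=1}^r\Big(\frac\epsilon{w_{i+1}}\Big)^{d/2}\prod_{j=1}^{r+1}g(x_j).
$$

On $\mathcal K$ the locations $x_1,\ldots,x_{r+1}$ tend to zero uniformly. By (13), (W3) and $\beta_r=0$, the density equals $C_*n^{-\alpha}L(1+o(1))$ uniformly on $\mathcal K$, for a constant $C_*>0$.

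It remains to see that the likelihood is asymptotically free of $\tau$. Fix $(\tau,u)\in\mathcal K$. Then $|x_1|^2=O(\epsilon^2+\epsilon q)=o(\epsilon)$. For almost every $\xi$, Lemma 1(iii) gives $\sum_{j>r+1}w_je^{2|x_j|^2}=O(q^{r+1})=o(\epsilon)$. Taylor's formula, in the norm $\|\cdot\|$ defined before (21) in the Appendix, yields

$$
\epsilon^{-1}(f_G-f_*)\to\nabla_x\phi_x\big|_{x=0}[u_0]+\frac12\sum_{i=1}^r\nabla_x^2\phi_x\big|_{x=0}[u_i,u_i].
$$

The limit involves neither $\tau$ nor $\xi$. Let $G_u$ be the mixing measure with the same $u$, with $\tau$ equal to the midpoint of $I$, and with $\xi=0$. Then $\|f_G-f_{G_u}\|=o(\epsilon)$. By Pinsker's inequality and (21),

$$
\mathrm E_*|\Lambda_n(G)-\Lambda_n(G_u)|\le\{2n\,\mathrm{KL}(f_G,f_{G_u})\}^{1/2}\to0.
$$

The left side is at most 2, so dominated convergence applies. On $\mathcal K$, the measure $Z_n\Pi_n/(C_*n^{-\alpha}L)$ therefore differs by $o_P(1)$ in total variation from

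$$
\Lambda_n(G_u)\,\mathrm d\tau\,\mathrm du\,P_0^{\otimes\mathbb N}(\mathrm d\xi),
$$

whose $\tau$-marginal is a multiple of Lebesgue measure on $I'$. By (16), $Z_n/(n^{-\alpha}L)$ is bounded away from zero in probability. Letting $I'\uparrow I$ and $M\to\infty$ proves the uniform limit for $\tau$.

Finally, $nw_j\asymp\epsilon^{(j-1)\tau-2}$ for each fixed $j$. For $\tau$ in a compact subset of $I\setminus\{2/(2r+1)\}$, the sums in (3) with $N=\lceil2/\tau\rceil$ tend to zero uniformly. Hence $K_n=\lceil2/\tau\rceil$ w.h.p. This equals $2r+1$ on $(\frac2{2r+1},\frac1r)$, which is a fraction $(r+1)/(2r+1)$ of $I$, and it equals $2r+2$ on $(\frac1{r+1},\frac2{2r+1})$. ∎

**Example 2.** For data from one normal distribution and $\pi(p)=(-\log p)^m/m!$, the posterior of $K_n$ concentrates on the values below. Limiting probabilities are shown where Theorem 3(ii) applies.

| | $m=0$ (uniform) | $m=1$ | $m=2$ |
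|---|---|---|---|
| $d=1$ | 4, 5 | 6, 7 | 7, 8 with probabilities $4/7,\ 3/7$ |
| $d=2$ | 3, 4 with probabilities $2/3,\ 1/3$ | 4, 5 | 5, 6 with probabilities $3/5,\ 2/5$ |
| $d=3$ | 2, 3 | 4, 5 | 4, 5 |

Since $r\ge1$, the correct value $K_n=1$ has vanishing posterior probability under every prior satisfying (13).

## 4 Negative binomial extension

For an integer $s\ge2$, the extension considered by De Blasi et al. (2020, 2022) has frequencies

$$
w_j(p)=\sum_{l\ge j}\frac1l\binom{l+s-2}{l-1}p^sq^{l-1},
$$

and $s=2$ gives (2). Let $F$ be the number of failures before the $(s-1)$th success in Bernoulli trials with parameter $p$. The $l$th summand equals $p\Pr(F=l)/\{(s-1)q\}$. Moreover, $F\ge j$ exactly when at most $s-2$ successes precede the $j$th failure. Consequently

$$
w_j(p)=\frac1{s-1}\sum_{i=0}^{s-2}\binom{j+i-1}{i}p^{i+1}q^{j-1},\qquad w_1(p)=\frac{p+\cdots+p^{s-1}}{s-1}. \tag{18}
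$$

Define $\mathcal S_p$, $p_*$ and $\kappa_*$ as in (7), using these frequencies, and keep the assumptions on $\pi$ and $P_0$.

**Proposition 2.** *For the frequencies (18), Theorem 3 holds unchanged. If $k\ge2$, then $1/k\le p_*<1$ and the three limits of Theorem 2 hold. If also $w_1(p_*)=a_{\max}$, which is always the case for $k=2$, then $p=p_*+O_P(1/\log n)$ and*

$$
\begin{aligned}
K_n&=\kappa_*\{\log n+(s-2)\log\log n\}+O_P(1),\\
\log Z_n&=-\frac{d\kappa_*}{16}\big\{(\log n)^2+(4s-6)\log n\log\log n\big\}+O_P(\log n).
\end{aligned}
$$

*Proof.* The frequencies decrease in $j$ by definition. Formula (18) represents them as an average of shifted negative binomial distributions, each stochastically decreasing in $p$, and (W1) follows. It also gives (W3) and $w_j(p)\asymp j^{s-2}q^{j-1}$, uniformly in $j$ and $p\ge p_0$. This estimate and termwise differentiation give (W2).

By (18), $w_{j+1}\ge qw_j$, so $\sum_{l\ge j}w_l\ge w_j/p$. The greedy argument of Proposition 1 therefore applies for $p\le1/k$. Thus $p_*$ exists, $p_*\ge1/k$, and $w_1(p_*)\le a_{\max}<1$. For $k=2$ equality holds: choose $p$ with $w_1(p)=a_{\max}$, and put all later frequencies in the other group.

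For $p$ in a compact subset of $(0,1)$ and small $t$, the integer $N=\overrightarrow\nu(t,p)$ satisfies $\log(1/t)=N/\kappa(p)-(s-2)\log N+O(1)$. Hence (4) is replaced by

$$
\overrightarrow\nu(t,p)=\kappa(p)\{\log(1/t)+(s-2)\log\log(1/t)\}+O(1),\qquad t\le1/3. \tag{19}
$$

Insert (19) into formula (22) of the Appendix, and use $\log\lambda=(L+\log L)/2$. Then (5) is replaced by

$$
\begin{aligned}
H_n(p)&=\kappa(p)\big\{\tfrac12(\log\lambda)^2+(s-2)\log\lambda\log\log\lambda\big\}+O(L)\\
&=\frac{\kappa(p)}8\big\{L^2+(4s-6)L\log L\big\}+O(L).
\end{aligned}
$$

The rest of Lemma 1 and the proofs of Theorems 2 and 3 use only (W1)–(W3). They apply with these two substitutions. ∎

**Example 3.** Let $k=2$. Since $w_1(p)$ in (18) is strictly decreasing in $s$, the value $p_*$ increases with $s$ and $\kappa_*$ decreases. For equal weights, $s=2$ gives $K_n\sim\log n/\log2\approx1.44\log n$. For $s=3$ we get $p_*=(\sqrt5-1)/2$ and

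$$
K_n=\frac{\log n+\log\log n}{2\log\frac{1+\sqrt5}2}+O_P(1),
$$

with leading term about $1.04\log n$. Under the uniform prior, passing from $s=2$ to $s=3$ increases the prior mean of $K_n$ at second order (De Blasi et al., 2022). A posteriori, it decreases $K_n$ at first order.

## Appendix

### Proof of Theorem 1

*Part (i).* We first find finitely many bounded functions $T_l$ such that, for every probability measure $G$,

$$
D(G)\le C\max_l\Big|\int T_l(y)\{f_G(y)-f_*(y)\}\,\mathrm dy\Big|. \tag{20}
$$

The construction is a bounded version of the classical use of a nonnegative polynomial vanishing on the true atoms. See Zhang and Volgushev (2026) for related moment inequalities on compact sets.

Let $\mathcal A$ be the algebra of real functions $t(x)=\int e^{\mathrm i\langle\omega,x\rangle}\mu(\mathrm d\omega)$, where $\mu$ is a finite complex measure with compact support. These functions are bounded, as is each of their derivatives. The bounded function $T(y)=\operatorname{Re}\int e^{\mathrm i\langle\omega,y\rangle+|\omega|^2/2}\mu(\mathrm d\omega)$ satisfies $\int Tf_G=\int t\,\mathrm dG$. It is thus enough to control $D(G)$ by $|\int t\,\mathrm d(G-G_*)|$ for finitely many $t\in\mathcal A$.

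The function $h(x)=\int_{[-1,1]^d}(1-\cos\langle\omega,x\rangle)\,\mathrm d\omega$ belongs to $\mathcal A$, and $h(x)\asymp\min(1,|x|^2)$. Hence $t_0(x)=\prod_ih(x-\theta_i)$ satisfies $t_0\asymp\psi$, and

$$
\int\psi\,\mathrm dG\le C\int t_0\,\mathrm d(G-G_*).
$$

For each $i$, multiply $\prod_{l\ne i}h(x-\theta_l)$ by 1 and by the sine of each coordinate of $x-\theta_i$. Linear combinations $t$ of these functions can have any prescribed values and gradients at $\theta_1,\ldots,\theta_k$. By Taylor's formula on the balls and boundedness outside them,

$$
\int t\,\mathrm d(G-G_*)=\sum_i\Big[t(\theta_i)\{G(B_i)-a_i\}+\Big\langle\nabla t(\theta_i),\int_{B_i}(x-\theta_i)\,\mathrm dG\Big\rangle\Big]+O\Big(\int\psi\,\mathrm dG\Big).
$$

Isolating one mass or one coordinate of a first moment at a time proves (20).

Let $A_n$ be the event that $|n^{-1}\sum_iT_l(Y_i)-\int T_lf_*|\le M/\sqrt n$ for all $l$. Chebyshev's inequality gives $\mathrm P_*(A_n^c)\le C/M^2$. Let $\mathrm P_G$ be the law of an iid sample from $f_G$. By (20) and Hoeffding's inequality,

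$$
\mathrm P_G(A_n)\le2\exp\{-c(\sqrt nD(G)/C-M)_+^2\}\le C_Me^{-c_0nD(G)^2},
$$

where $c_0$ does not depend on $M$. Since $\mathrm E_*[\mathbf 1_{A_n}Z_n\Pi_n(E_n)]=\int_{E_n}\mathrm P_G(A_n)\,\mathrm d\Pi$, Markov's inequality proves (i).

*Part (ii).* Consider the Hilbert norm $\|f\|^2=\int f(y)^2e^{3|y|^2/4}\mathrm dy$. The map $x\mapsto\phi_x$ is smooth for this norm, and $\|\phi_x\|=Ce^{3|x|^2/2}$. If $G(B)\ge1/2$, then $f_G(y)\ge ce^{-3|y|^2/4}$. For such $G$ and any density $f$, Taylor's formula on each $B_i$ and the chi-square bound for the Kullback–Leibler divergence give

$$
\|f_G-f_*\|\le CD^+(G),\qquad\mathrm{KL}(f,f_G)\le\int\frac{(f-f_G)^2}{f_G}\le C\|f-f_G\|^2. \tag{21}
$$

We may assume $\Pi(U_n)>0$. Put $W=\Pi(U_n)^{-1}\int_{U_n}\Lambda_n\,\mathrm d\Pi$. For large $n$, Jensen's inequality and (21) give $\mathrm E_*(-\log W)\le Cn\delta_n^2$. Also $\mathrm E_*(\log W)_+\le\mathrm E_*W=1$. Hence $\mathrm E_*(\log W)_-\le1+Cn\delta_n^2$, and (ii) follows from $Z_n\ge\Pi(U_n)W$.

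*Part (iii).* Write $f_{-j}=\sum_{l\ne j}w_l\phi_{x_l}$. Summing over the allocations and integrating out $x_j$ gives

$$
o_j=\int\prod_{i=1}^n\Big(1+\frac{w_j\phi_x(Y_i)}{f_{-j}(Y_i)}\Big)P_0(\mathrm dx)-1.
$$

Keep only the linear terms of the product and use $f_{-j}\le1$. This gives $o_j\ge w_j\sum_if_{P_0}(Y_i)$, and the lower bound follows from the law of large numbers.

For the upper bound, suppose that $\max_i|Y_i|\le L$, an event whose probability tends to one. Then $|x-\theta_l|\le1/L$ implies $\phi_x(Y_i)\ge c\phi_{\theta_l}(Y_i)$ for every $i$. On $\mathcal G_n$, therefore, $f_{-j}(Y_i)\ge c_2f_*(Y_i)$ for all $i$ and all $j>J$, with a constant $c_2>0$. Thus $o_j\le Q(nw_j)$, where

$$
Q(v)=\int\prod_{i=1}^n\Big(1+\frac{v\,\phi_x(Y_i)}{c_2nf_*(Y_i)}\Big)P_0(\mathrm dx)-1.
$$

This polynomial depends only on the data, has nonnegative coefficients and vanishes at zero. Hence $Q(v)\le vQ(M)/M$ for $0\le v\le M$. Finally,

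$$
\mathrm E_*Q(M)=\Big(1+\frac M{c_2n}\Big)^n-1\le e^{M/c_2},
$$

so $Q(M)=O_P(1)$. Setting $\Gamma_n=\infty$ when $\max_i|Y_i|>L$ completes the proof. ∎

### Proof of Lemma 1

Let $p<p'$. By concavity of the logarithm,

$$
H_n(p')-H_n(p)\le\sum_j\frac\lambda{1+\lambda w_j(p)}\{w_j(p')-w_j(p)\}.
$$

The coefficients are bounded and increase in $j$, so the right side is nonpositive by (W1).

Let $N=\overrightarrow\nu(1/\lambda,p)$, which is $O(L)$ uniformly on compact subsets of $(0,1)$. For $j\le N$, the terms $\log(1+\lambda w_j)$ and $\log(\lambda w_j)$ differ by at most $\log2$. The terms with $j>N$ have a bounded sum by (W2). Therefore

$$
H_n(p)=\sum_{j\le N}\log(\lambda w_j)+O(L)=\int_{1/\lambda}^1\overrightarrow\nu(t,p)\frac{\mathrm dt}t+O(L). \tag{22}
$$

By (4), this equals $\frac12\kappa(p)(\log\lambda)^2+O(L)$, which is (5).

For (ii), boundedness of $g$ gives $\int e^{-v\psi}\mathrm dP_0\le(C/v)^{d/2}$ for $v>0$. This implies the first claim for $v\ge2C$, provided $c_1\le1/(2C)$. On $[0,2C]$, convexity in $v$ gives $\int e^{-v\psi}\mathrm dP_0\le1-c'v\le e^{-c'v}$ for some $c'>0$. This suffices if also $c_1\le2c'/d$. Next,

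$$
cnD^2\ge\frac\lambda{c_1}D-\frac{\lambda^2}{4cc_1^2n}\ge\frac\lambda{c_1}\sum_jw_j\psi(x_j)-CL,
$$

and (6) follows from the independence of the locations.

For (iii), the finite second moment and the Borel–Cantelli lemma give $|x_i|^2/i\to0$ almost surely, so the series converges. By (W2),

$$
\sum_{j>N}w_je^{2|x_j|^2}\le Cw_{N+1}\sum_{i\ge0}\bar q^{\,i}e^{2|x_{N+1+i}|^2}.
$$

The law of the last series depends on neither $N$ nor $p$, and the claim follows by taking its median. ∎

### Proof of Proposition 1(iii)

We use a covering argument in the spirit of the blenders of Bonatti and Díaz (1996). Regard $w_j$ as a function of $q$, so that primes denote derivatives in $q$, and rename the three labels $0,1,-1$. The functions

$$
u_\sigma(q)=\sum_j|\sigma_j|w_j,\qquad v_\sigma(q)=\sum_j\sigma_jw_j
$$

give the affine coordinates $(a_2+a_3,\,a_2-a_3)$ of the point $a=A(1-q,\sigma)$. Fix $q_0\in(1/3,1/2)$ with $1-q_0>t$. It suffices to show that the points $(u_\sigma(q),v_\sigma(q))$ with $q$ near $q_0$ cover a nonempty open set.

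We first construct $\sigma^0$ with $v'_{\sigma^0}(q_0)=0<u'_{\sigma^0}(q_0)$. Let $b_j=jq_0^{j-1}$. For $j\ge2$,

$$
w_j'(q_0)=b_{j-1}-b_j\in(0,2b_j].
$$

Set $\sigma^0_1=0$ and $\sigma^0_2=1$. The inequality $|\sum_{l\le j}\sigma_l^0w_l'(q_0)|\le b_j$ holds for $j=2$, because $1-2q_0\le2q_0$. It can be maintained inductively. Choose $\sigma^0_j=0$ if the preceding partial sum has modulus at most $b_j$, and choose the sign opposite to that sum otherwise. As $b_j\to0$, the sequence $\sigma^0$ has the required properties.

Put $\eta=(3q_0-1)/2$. By continuity, there are $\gamma>0$, a closed interval $I$ with $q_0$ in its interior, and an integer $\ell_0$ such that

$$
u_\sigma'(q)\ge\gamma,\qquad|v_\sigma'(q)|\le\eta\gamma,\qquad3q-1>\eta,\qquad1-q>t
$$

for all $q\in I$ and all $\sigma$ in the set $\mathcal C$ of sequences that agree with $\sigma^0$ up to $\ell_0$. After increasing $\ell_0$, the ranges $u_\sigma(I)$, $\sigma\in\mathcal C$, contain a common open interval $W$. For $u\in W$, let $q(u,\sigma)\in I$ solve $u_\sigma(q)=u$, and put $V(u,\sigma)=v_\sigma(q(u,\sigma))$. This function is jointly continuous.

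Suppose $\sigma,\tilde\sigma\in\mathcal C$ agree up to $\ell$, and write $q=q(u,\sigma)$. Then $|u_{\tilde\sigma}(q)-u|\le q^\ell$, so $|q(u,\tilde\sigma)-q|\le q^\ell/\gamma$. Therefore

$$
|V(u,\tilde\sigma)-v_{\tilde\sigma}(q)|\le\eta q^\ell. \tag{23}
$$

Order $\mathcal C$ lexicographically, with least and greatest elements $\sigma^-$ and $\sigma^+$. Since $v_{\sigma^+}(q)-v_{\sigma^-}(q)=2q^{\ell_0}$, (23) gives $V(u,\sigma^-)<V(u,\sigma^+)$.

If $\sigma$ is the immediate predecessor of $\tilde\sigma$, then

$$
\sigma=(\omega,i,1,1,\ldots),\qquad\tilde\sigma=(\omega,i+1,-1,-1,\ldots)
$$

for a word $\omega$ of some length $\ell\ge\ell_0$. In that case $v_{\tilde\sigma}(q)-v_\sigma(q)=q^\ell(1-3q)$, and (23) gives $V(u,\tilde\sigma)<V(u,\sigma)$.

Now take $v$ with $V(u,\sigma^-)<v<V(u,\sigma^+)$, and let $\tilde\sigma$ be the least element of the closed set $\{\sigma\in\mathcal C:V(u,\sigma)\ge v\}$. It differs from $\sigma^-$, and by the preceding paragraph it has no immediate predecessor. It is therefore a limit of smaller elements, and continuity gives $V(u,\tilde\sigma)=v$. Hence every point of the nonempty open set

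$$
\{(u,v):u\in W,\ V(u,\sigma^-)<v<V(u,\sigma^+)\}
$$

corresponds to a vector in $\mathcal S_p$ for some $p>t$. ∎
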